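\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{TS-RSR: a short proof of the regret bound\\ via a single Gaussian maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ren and Li's Bayesian regret bound for TS-RSR, an algorithm for batch Bayesian Optimization. For $T$ rounds of $m$ queries on a finite domain $\X$, we show that the expected regret is at most the expected maximum of $|\X|^{2Tm}$ centered Gaussian variables, whose variances are controlled by the information gain. One application of the textbook bound on a Gaussian maximum then gives the theorem, with $\log|\X|$ in place of $\log(|\X|(Tm)^3)$. The proof is self-contained and uses no confidence events, tail bounds or Cauchy--Schwarz step.
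\end{abstract}

\section{Introduction}\label{sec:intro}

In batch Bayesian Optimization (batch BO), a learner seeks the maximum $f^*$ of an unknown function $f$ on a finite set $\X$. In each round $t=0,\dots,T-1$ it commits to $m$ points $x_{t,1},\dots,x_{t,m}$, and only then sees the values $f(x_{t,i})+\epsilon_{t,i}$. The errors $\epsilon_{t,i}$ are independent $N(0,\sigma_n^2)$ variables with $\sigma_n>0$. The learner is judged by its cumulative and simple regret,
\[
R_{T,m}:=\sum_{t,i}\bigl(f^*-f(x_{t,i})\bigr),\qquad
S_{T,m}:=\min_{t,i}\bigl(f^*-f(x_{t,i})\bigr)\le \frac{R_{T,m}}{Tm},
\]
where $(t,i)$ always ranges over $\{0,\dots,T-1\}\times\{1,\dots,m\}$. The prior on $f$ is the following.

\begin{assumption}[GP model]\label{as:gp}
The function $f$ is a centered Gaussian Process (GP) with known covariance $k$, and is independent of the errors.
\end{assumption}

Ren and Li \cite{RL} proposed Thompson Sampling-Regret to Sigma Ratio directed sampling (TS-RSR) for this problem. The algorithm minimizes the ratio of a sampled regret to a posterior standard deviation. Their analysis controls this random ratio at every step, and so does the shortest analysis we know of the case $m=1$ \cite{PIMS}. This suggests a question:
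\begin{center}
\textbf{Can the regret of the whole run be bounded at once,\\ without estimating the ratio at any step?}
\end{center}
We show that it can. Our contributions are the following.

First, we prove the main theorem of \cite{RL} by comparing the regret with one Gaussian maximum. A GP posterior covariance depends on where $f$ was queried and not on what was observed. So once the standard normal vectors behind the posterior samples are drawn in advance, every conceivable run of the algorithm defines a fixed linear function of them. We take the largest of these functions.

Second, as a by-product, a small change to the argument replaces the theorem's batch-dependent factor by an additive term, with no initialization phase (Appendix~\ref{app:rho}). The proof of the main theorem does not rely on this extension.

\section{Related work}\label{sec:related}

Regret bounds in terms of information gain originate with Srinivas et al.\ \cite{SKKS}, whose bound on a sum of posterior variances we reprove as \eqref{eq:info}. Desautels et al.\ \cite{DKB} treated batches, using the fact that posterior variances can be computed before the observations arrive. They also introduced the comparison of standard deviations that underlies the factor $\rho_m$ below. The exchange of $f$ with a posterior sample inside an expectation comes from Russo and Van Roy \cite{RVR}, and was applied to batches in \cite{KKSP}.

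The proof of Ren and Li \cite{RL} compares the chosen point with the maximizer of the posterior sample. We keep this comparison, which is our \eqref{eq:compare}. They go on to construct two confidence events, bound the largest ratio on one and the accumulated estimation error on the other, and handle the failure of these events through the second moment of the total regret. None of these later steps is needed here.

The closest short proof is that of Takeno et al.\ \cite{PIMS}. Their algorithm PIMS is TS-RSR with $m=1$. The same rule appears as one-sample max-value entropy search \cite{WJ} and, for bandits, as one-sample TS-UCB \cite{BF}. They begin with the identity in our Lemma~\ref{lem:reduce} and use \eqref{eq:info}. In between, they (i) truncate the minimized ratio at zero, (ii) establish a conditional confidence bound at every confidence level, (iii) convert it into a second-moment bound for the truncated ratio, and (iv) separate the ratio from the standard deviation by the Cauchy--Schwarz and Jensen inequalities. This argument extends to batches by inserting $\rho_m$, and we regard that extension as the simplest proof previously available. It already removes the horizon from the logarithm, and its constant is better than ours by a factor of less than $\sqrt2$. Our gain is in the argument: steps (i)--(iv) are replaced by one unconditional bound on the mean of a Gaussian maximum.

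Among recent works on parallel BO, Sugiura et al.\ \cite{STT} analyze a randomized kriging believer under a stepwise second-moment condition of the same kind. Takeno and Iwazaki \cite{TI} show that, in the frequentist setting, batched Thompson Sampling pays only an additive price for parallelism. Chan et al.\ \cite{Chan} proved results of that form for linear bandits.

Finally, the tools we use are standard. Writing a sample as a mean plus a matrix square root applied to fresh noise is common in the study of Thompson Sampling \cite{AL}, and the maximal inequality can be found in \cite[Section 2.5]{BLM}. What we have not seen elsewhere is their combination in a Gaussian family indexed by entire runs.

\section{Problem Setup and Preliminaries}\label{sec:prelim}

For a list $A$ of points of $\X$, with repetitions allowed, let $K_A=[k(a,a')]_{a,a'\in A}$ and $k_A(x)=[k(a,x)]_{a\in A}$. After noisy evaluations at $A$, the posterior covariance and standard deviation are
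\[
\Sigma_A(x,x')=k(x,x')-k_A(x)^\top(K_A+\sigma_n^2I)^{-1}k_A(x'),\qquad \sigma_A(x)=\sqrt{\Sigma_A(x,x)}.
\]
The algorithm divides by these standard deviations, so we take $k(x,x)>0$ for all $x$, as is implicit in \cite{RL}. Since $\sigma_n>0$, every $\sigma_A(x)$ is then positive. Writing $AB$ for the concatenation of two lists, the maximal information gain and the batch factor are
\[
\gamma_N:=\max_{|A|=N}\tfrac12\log\det(I+\sigma_n^{-2}K_A),\qquad
\rho_m:=\max_{x,\;A,\;|B|\le m}\frac{\sigma_A(x)}{\sigma_{AB}(x)}.
\]
These are the quantities used in \cite{RL}; Appendix~\ref{app:conv} comments on the conventions.

A \emph{design} is an array $\bu=(u_{t,i})\in\X^{Tm}$, read round by round. If $A$ lists its points from the rounds before $t$, and $B=(u_{t,1},\dots,u_{t,i-1})$, we put
\[
\Sigma_t^{\bu}:=\Sigma_A,\qquad \sigma_t^{\bu}:=\sigma_A,\qquad s_{t,i}^{\bu}:=\sigma_{AB}.
\]
For a fixed design these objects are deterministic, and $\sigma_t^{\bu}\le\rho_m\,s_{t,i}^{\bu}$ pointwise.

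We write $\bx=(x_{t,i})$ for the random design that the algorithm produces, $\F_t$ for the data from the rounds before $t$, and $\mu_t=\E[f\mid\F_t]$. Thus $f\mid\F_t\sim N(\mu_t,\Sigma_t^{\bx})$. Our $x_{t,i}$ is called $x_{t+1,i}$ in \cite{RL}.

\section{Algorithm and statement of main result (Theorem \ref{thm:main})}\label{sec:alg}

In round $t$, TS-RSR draws fresh independent samples $\tilde f_{t,1},\dots,\tilde f_{t,m}$ from $N(\mu_t,\Sigma_t^{\bx})$. With $\tilde f_{t,i}^*:=\max_x\tilde f_{t,i}(x)$, it selects
\begin{equation}\label{eq:rule}
x_{t,i}\in\argmin_{x\in\X}\frac{\tilde f_{t,i}^*-\mu_t(x)}{s_{t,i}^{\bx}(x)},\qquad i=1,\dots,m,
\end{equation}
in this order, breaking ties by any fixed rule. The denominator involves only points that have already been selected.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:gp} hold with $k(x,x)\le1$ for all $x$, and let $2\le|\X|<\infty$. Put $C:=2/\log(1+\sigma_n^{-2})$. For all $T,m\ge1$, TS-RSR satisfies
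\[
\E[R_{T,m}]\le 2\rho_m\sqrt{C\,Tm\,\gamma_{Tm}\log|\X|},\qquad
\E[S_{T,m}]\le 2\rho_m\sqrt{\frac{C\,\gamma_{Tm}\log|\X|}{Tm}}.
\]
The expectations are over $f$, the errors and the posterior samples.
\end{theorem}

The main theorem of \cite{RL} states that $\E[R_{T,m}]=O\bigl(\rho_m\sqrt{Tm\,\gamma_{Tm}\log(|\X|(Tm)^3)}\bigr)$, along with the resulting bound on $\E[S_{T,m}]$. Theorem~\ref{thm:main} implies both. It is also smaller than the explicit bound obtained in their proof, namely
\[
2\rho_m\sqrt{2C\,Tm\,\gamma_{Tm}\log\bigl(4|\X|(Tm)^3\bigr)}+\sqrt{24\,Tm\log|\X|}.
\]

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{Reduction to the sampled regret.} We first replace the regret by the sum of the numerators in \eqref{eq:rule}.

\begin{lemma}\label{lem:reduce}
Let $\hat R:=\sum_{t,i}\bigl(\tilde f_{t,i}^*-\mu_t(x_{t,i})\bigr)$. Then $\E[R_{T,m}]=\E[\hat R]$.
\end{lemma}
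\begin{proof}
Given $\F_t$, the sample $\tilde f_{t,i}$ has the law of $f$, and $x_{t,i}$ is independent of $f$. Hence $\E[f^*]=\E[\tilde f_{t,i}^*]$ and $\E[f(x_{t,i})]=\E[\mu_t(x_{t,i})]$.
\end{proof}

\paragraph{Proof outline.} Section~\ref{sec:dom} bounds $\hat R$ by the maximum of a finite family of random variables. Section~\ref{sec:var} shows that each of them is Gaussian and bounds its variance. Section~\ref{sec:end} takes the expectation of the maximum.

\subsection{Bounding the sampled regret by a maximum}\label{sec:dom}

Draw independent standard normal vectors $\xi_{t,i}\in\mathbb R^{\X}$, independently of $f$ and the errors. For any two designs $\bu$ and $\bw$, define
\begin{equation}\label{eq:G}
W_{t,i}^{\bu}:=(\Sigma_t^{\bu})^{1/2}\xi_{t,i},\qquad
G(\bu,\bw):=\sum_{t,i}\frac{s_{t,i}^{\bu}(u_{t,i})}{s_{t,i}^{\bu}(w_{t,i})}\,W_{t,i}^{\bu}(w_{t,i}).
\end{equation}
We let the algorithm generate its samples as $\tilde f_{t,i}=\mu_t+W_{t,i}^{\bx}$, which gives them the required law.

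\begin{lemma}\label{lem:dom}
For every outcome, $\hat R\le\max_{\bu,\bw}G(\bu,\bw)$.
\end{lemma}
\begin{proof}
Let $z_{t,i}$ maximize $\tilde f_{t,i}$, so that $\tilde f_{t,i}^*-\mu_t(z_{t,i})=W_{t,i}^{\bx}(z_{t,i})$. By \eqref{eq:rule},
\begin{equation}\label{eq:compare}
\frac{\tilde f_{t,i}^*-\mu_t(x_{t,i})}{s_{t,i}^{\bx}(x_{t,i})}\le\frac{W_{t,i}^{\bx}(z_{t,i})}{s_{t,i}^{\bx}(z_{t,i})}.
\end{equation}
Multiplying by $s_{t,i}^{\bx}(x_{t,i})>0$ and summing gives $\hat R\le G(\bx,\bz)$, where $\bz=(z_{t,i})$.
\end{proof}

\subsection{Bounding the variances}\label{sec:var}

The algorithm plays no further role, and all designs from here on are deterministic.

\begin{lemma}\label{lem:var}
For fixed $\bu$ and $\bw$, the variable $G(\bu,\bw)$ is a centered Gaussian with variance at most $v:=\rho_m^2C\gamma_{Tm}$.
\end{lemma}
\begin{proof}
Write $a_{t,i}:=s_{t,i}^{\bu}(u_{t,i})^2\in[0,1]$. The summands in \eqref{eq:G} are independent centered Gaussians, so their sum is a centered Gaussian with
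\[
\Var G(\bu,\bw)=\sum_{t,i}a_{t,i}\,\frac{\sigma_t^{\bu}(w_{t,i})^2}{s_{t,i}^{\bu}(w_{t,i})^2}\le\rho_m^2\sum_{t,i}a_{t,i}.
\]
Noisy evaluations along $\bu$ have covariance matrix $K_{\bu}+\sigma_n^2I$. Its determinant is the product of their successive conditional variances, which are the numbers $\sigma_n^2+a_{t,i}$. Also $a\le\frac C2\log(1+\sigma_n^{-2}a)$ for $a\in[0,1]$, by concavity. Therefore
\begin{equation}\label{eq:info}
\sum_{t,i}a_{t,i}\le\frac C2\sum_{t,i}\log(1+\sigma_n^{-2}a_{t,i})=\frac C2\log\det(I+\sigma_n^{-2}K_{\bu})\le C\gamma_{Tm},
\end{equation}
which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

\begin{proof}
Let $G_1,\dots,G_D$, $D\ge2$, be centered Gaussians with variances at most $v$ and arbitrary dependence. For $\lambda>0$, Jensen's inequality gives $e^{\lambda\E[\max_jG_j]}\le\sum_j\E[e^{\lambda G_j}]\le De^{\lambda^2v/2}$. Choosing $\lambda=\sqrt{2\log(D)/v}$ yields the usual bound
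\begin{equation}\label{eq:max}
\E\bigl[\max_jG_j\bigr]\le\sqrt{2v\log D}.
\end{equation}
There are $D=|\X|^{2Tm}$ pairs of designs. By Lemmas~\ref{lem:reduce}--\ref{lem:var} and \eqref{eq:max},
\[
\E[R_{T,m}]=\E[\hat R]\le\E\Bigl[\max_{\bu,\bw}G(\bu,\bw)\Bigr]\le\sqrt{2\rho_m^2C\gamma_{Tm}\cdot2Tm\log|\X|}.
\]
This is the first bound. The second follows on dividing by $Tm$.
\end{proof}

\begin{remark}
The proof does not use that the prior mean is zero. It therefore also applies after an initialization phase such as the one considered in \cite{RL}, with the posterior at the end of that phase serving as the prior.
\end{remark}

\section{Conclusion}

We have derived the regret bound for TS-RSR as an instance of the estimate $\sqrt{2v\log D}$ for a Gaussian maximum. This accounts for the form of the bound: $\rho_m^2C\gamma_{Tm}$ bounds the variance attached to any one run, and $2Tm\log|\X|$ is the logarithm of the number of runs. The selection rule entered only through \eqref{eq:compare}, so the proof covers any rule that chooses its points from the data and the samples and satisfies that inequality.

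\appendix

\section{Complements on the batch factor}\label{app:rho}

\subsection{Conventions and the value of the batch factor}\label{app:conv}

Repetitions must be allowed in the definition of $\rho_m$, because TS-RSR may select a point several times in one batch. For example, take two points with independent $N(0,1)$ values and $T=1$. The expected regret is $m/\sqrt\pi$ and $\gamma_m=O(\log m)$. If $B$ were restricted to distinct points, $\rho_m$ would stay bounded, and the bound of \cite{RL} would fail for large $m$.

On the other hand, it makes no difference whether the maximum over $A$ runs over all lists or only over the histories met by the algorithm. This follows from a standard comparison.

\begin{lemma}\label{lem:ratio}
For lists $A$ and $B$, let $\lambda$ be the largest eigenvalue of $M=[\Sigma_A(b,b')]_{b,b'\in B}$. Then $\sigma_A(x)^2\le(1+\sigma_n^{-2}\lambda)\,\sigma_{AB}(x)^2$ for all $x$.
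\end{lemma}
\begin{proof}
Put $c=[\Sigma_A(b,x)]_{b\in B}$, $h=(M+\sigma_n^2I)^{-1}c$ and $q=h^\top c=\sigma_A(x)^2-\sigma_{AB}(x)^2\ge0$. Let $\theta=\lambda/(\lambda+\sigma_n^2)$, so that $M\preceq\theta(M+\sigma_n^2I)$. The Cauchy--Schwarz inequality for the covariance $\Sigma_A$ gives $q^2\le\sigma_A(x)^2\,h^\top Mh\le\sigma_A(x)^2\,\theta q$. Hence $\sigma_{AB}(x)^2\ge(1-\theta)\sigma_A(x)^2$.
\end{proof}

Let $\kappa=\max_xk(x,x)$. For $|B|\le m$ we have $\lambda\le\operatorname{tr}M\le m\kappa$, so $\rho_m^2\le1+m\kappa/\sigma_n^2$. Equality is attained when $A$ is empty, $k(x,x)=\kappa$ and $B$ consists of $m$ copies of $x$. Thus the maximum is already reached at the start of the first round.

\subsection{Replacing the batch factor by an additive term}

We combine the proof in Section~\ref{sec:proof} with a count of the rounds in which the determinant grows by a constant factor. This device comes from \cite{APS} and was used for parallel bandits in \cite{Chan}; see also \cite{TI}.

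\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\E[R_{T,m}]\le2e\sqrt{C\,Tm\,\gamma_{Tm}\log|\X|}+2(m-1)\gamma_{Tm}\sqrt{2\log|\X|}.
\]
\end{proposition}
\begin{proof}
Call the step $(t,i)$ \emph{stable} for $\bu$ if $\sigma_t^{\bu}\le e\,s_{t,i}^{\bu}$ pointwise. Stability for $\bx$ is determined by $\F_t$ and $\xi_{t,1},\dots,\xi_{t,i-1}$. Given these, $\tilde f_{t,i}$ still has the law of $f$, and $x_{t,i}$ is still independent of $f$. So Lemma~\ref{lem:reduce} holds with both sums restricted to stable steps. Restrict the sum defining $G(\bu,\bw)$ to the steps that are stable for $\bu$. Then Lemma~\ref{lem:dom} holds for the restricted sums, and Lemma~\ref{lem:var} holds with $e$ in place of $\rho_m$. By \eqref{eq:max}, the stable steps contribute at most the first term.

Suppose that round $t$ contains an unstable step, and let $M_t=[\Sigma_t^{\bx}(x_{t,i},x_{t,j})]_{i,j\le m}$. Conditioning on the whole batch can only lower the variance further, so Lemma~\ref{lem:ratio} gives
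\[
e^2<1+\sigma_n^{-2}\lambda_{\max}(M_t)\le\det(I+\sigma_n^{-2}M_t)=\prod_{i=1}^m\bigl(1+\sigma_n^{-2}s_{t,i}^{\bx}(x_{t,i})^2\bigr).
\]
By \eqref{eq:info}, the product of the right side over all rounds is at most $e^{2\gamma_{Tm}}$. Hence there are at most $\gamma_{Tm}$ such rounds. The first step of a round is always stable, so at most $(m-1)\gamma_{Tm}$ steps are unstable. Their total regret is at most $(m-1)\gamma_{Tm}(\max f-\min f)$, and $\E[\max f-\min f]\le2\sqrt{2\log|\X|}$ by \eqref{eq:max}.
\end{proof}

\end{document}
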